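# On the Price of the Eigengap in Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Zwald and Blanchard showed that order $\delta^{-2}$ observations suffice to estimate the span of the first $D$ eigenvectors in Kernel-PCA when the $D$-th eigengap is at least $\delta$. We study the optimal power of $1/\delta$ when the kernel and $D\ge2$ are fixed, the distribution is arbitrary and the covariance is uncentered. On a compact domain containing a Y-shaped set, the power is 2 for every continuous strictly positive definite kernel. On a compact interval, we prove matching upper and lower bounds for the Gaussian kernel and for the Matérn kernel of every smoothness $\nu\ne D-1$. The power is 1 for the Gaussian kernel, $2-1/D$ for the Laplace kernel, and a discontinuous function of $\nu$. Centering raises the power for the Laplace kernel back to 2.

## 1 Introduction.

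Kernel Principal Component Analysis (KPCA) estimates the span $S_D$ of the first $D$ eigenvectors of a covariance operator by its empirical version $\widehat S_D$. Let $g=\lambda_D-\lambda_{D+1}$ be the eigengap and assume $k(x,x)\le M$. Zwald and Blanchard [23] proved that, with probability at least $1-e^{-\xi}$, the orthogonal projectors satisfy

$$\|\Pi_{S_D}-\Pi_{\widehat S_D}\|\le\frac{4M}{g\sqrt n}\Big(1+\sqrt{\xi/2}\Big)\tag{1}$$

in Hilbert-Schmidt norm, once the right-hand side is below $1/2$. They stressed that $D$ enters only through the gap, and asked how tight the bound is.

Later upper bounds are sharper because they use more information about the distribution, such as its whole spectrum or its fourth moments [5, 9, 14, 16]. The lower bounds known to us concern linear PCA [1, 3, 21, 22], where the law of the feature vector can be designed freely. In KPCA the statistician chooses the kernel, and the feature vector must lie in the set $\{k(x,\cdot)\}$. For a fixed kernel, the rate $n^{-1/2}$ is known to be optimal for mean embeddings and covariance operators [4, 18], but these results say nothing about the gap.

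We keep the model of [23], in which only the gap is constrained, and fix the kernel. The answer turns out to depend on how closely two eigenvalues can approach each other. For fixed $D\ge2$, our contribution is

- to show that the rate in (1) is minimax for every continuous strictly positive definite kernel on a compact domain containing a Y-shaped set;
- to find the minimax rate on a compact interval for the Gaussian kernel and all Matérn kernels with $\nu\ne D-1$, where (1) can often be improved by a power of the gap that depends on $D$;
- to show that centering can destroy this improvement.

Several ideas have older sources. The topological argument descends from Mairhuber's theorem on interpolation [12]. Gantmacher and Krein [6] showed that oscillation kernels have simple eigenvalues. Quantitative separation is known for the top eigenvalue of a positive kernel [7], for one-dimensional Schrödinger operators [11], and for matrices with displacement structure [2]. Here we need separation that is uniform over all distributions and has the optimal exponent.

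Section 2 gives the notation and the general lower bound. Section 3 treats the interval, and Section 4 concludes. Proofs are in the appendix.

## 2 First result.

**Notation.** The space $\mathcal X$ is compact and metric. The kernel $k$ is continuous and strictly positive definite, with reproducing kernel Hilbert space $\mathcal H$, feature map $\varphi(x)=k(x,\cdot)$ and $k(x,x)\le M$. To a finite measure $P$ we associate $C=\int\varphi\otimes\varphi\,dP$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and unit eigenvectors $\phi_j$. The operator of $n$ i.i.d. observations is $C_n$. Operators carry the Hilbert-Schmidt norm. Unless stated otherwise, $D\ge2$, and constants in $\lesssim$ and $\asymp$ may depend on $k$, $\mathcal X$ and $D$.

Let $\mathcal P(\delta)$ be the set of distributions with $g\ge\delta$. Let $R_n(\delta,\xi)$ be the infimum of the radii $R$ for which some estimator $\widetilde\Pi$ satisfies

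$$\mathbb P\big(\|\widetilde\Pi-\Pi_{S_D}\|>R\big)\le e^{-\xi}\qquad\text{for all }P\in\mathcal P(\delta).$$

We say that **the gap exponent is $\gamma$** if, for some $\delta_0>0$,

$$R_n(\delta,\xi)\asymp\min\Big\{1,\sqrt{\frac{\xi}{n\,\delta^{\gamma}}}\Big\}\qquad\text{for all }n\ge1,\ \xi\ge3,\ 0<\delta\le\delta_0,$$

and KPCA attains the upper bound. Inequality (1) gives the upper bound with $\gamma=2$.

**A first lower bound.** We use two ingredients. The first is a form of Le Cam's method.

**Lemma 1** *Let $(P_t)_{0\le t\le1}$ be a path in $\mathcal P(\delta)$ with $\mathrm{KL}(P_s,P_t)\le\ell^2(s-t)^2$. If the projectors $\Pi_{S_D}$ of $P_0$ and $P_1$ are at distance at least $\eta>0$, then for $\xi\ge3$,*

$$R_n(\delta,\xi)\ge\frac{\eta}{2+2\ell\sqrt{2n/\xi}}.$$

The second is a sign condition that produces a double eigenvalue.

**Lemma 2** *Suppose that the inverse Gram matrix $Q$ of some $D+1$ distinct points satisfies $Q_{12}Q_{13}Q_{23}<0$. Then the gap exponent is 2. If $\mathcal X$ is the closure of a bounded open subset of $\mathbb R^d$, the lower bound already holds among mixtures of $D+1$ fixed smooth positive densities.*

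A *triod* is a homeomorphic image of the letter Y. Every nonempty open subset of $\mathbb R^d$, $d\ge2$, contains one.

**Theorem 3** *If $\mathcal X$ contains a triod, the hypothesis of Lemma 2 holds for every continuous strictly positive definite kernel and every $D\ge2$. The gap exponent is therefore 2.*

On such domains, no choice of kernel in this class or of estimator improves the dependence of (1) on $n$, $\xi$ or the gap.

## 3 Improved Result.

We first isolate the spectral quantities that control KPCA. The following is a relative perturbation bound in the spirit of [9, 14]. Put

$$A=\frac{\lambda_D}{g},\qquad B=1+\sum_{j>D}\frac{\lambda_j}{\lambda_D-\lambda_j}\ \ge A .$$

**Proposition 4** *Let $g>0$, $\xi\ge3$ and $v=\frac{MA}{g}\big(\sum_{i\le D}\frac{\lambda_D}{\lambda_i}+\log\frac BA\big)$. If $n\ge25v\xi$, then with probability at least $1-e^{-\xi}$,*

$$\|\Pi_{S_D}-\Pi_{\widehat S_D}\|\le7\sqrt{v\xi/n}.$$

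Now let $\mathcal X=[0,L]$, with the bandwidth absorbed in $L$. We consider the Gaussian kernel $e^{-(x-y)^2/2}$ and the Matérn kernels

$$k(x,y)=\int e^{i\omega(x-y)}\varrho(d\omega),\qquad\varrho(d\omega)\propto(1+\omega^2)^{-\nu-1/2}d\omega,\qquad\nu>0,$$

normalized so that $M=1$. The case $\nu=1/2$ is the Laplace kernel $e^{-|x-y|}$. Write

$$r=D-1,\qquad m=\nu+\tfrac12,\qquad q=\lfloor r/m\rfloor .$$

The following cases cover the Gaussian kernel and every $\nu\neq r$.

| Case | Condition | $\theta$ | $\gamma$ |
|---|---|---|---|
| (a) | Gaussian, or $r<\nu$ | $0$ | $1$ |
| (b) | $\nu<r<m$ | $\dfrac{r-\nu}{2\nu}$ | $\dfrac{2r}{r+\nu}$ |
| (c) | $r\ge m$, $m$ an integer | $\dfrac q{2\nu}$ | $1+\dfrac q{q+2\nu}$ |
| (d) | $r>m$, $m$ not an integer | none | $2$ |

In cases (a)–(c), $\gamma=(1+2\theta)/(1+\theta)$. The central fact is that in these cases the kernel keeps the eigenvalues apart, whatever the distribution.

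**Theorem 5** *In cases (a)–(c) there is $C_0=C_0(k,L,D)$ such that every distribution on $[0,L]$ with $\lambda_D>0$ satisfies*

$$B\le C_0\lambda_D^{-\theta},\qquad\text{and in particular}\qquad\lambda_D-\lambda_{D+1}\ge\lambda_D^{1+\theta}/C_0 .$$

*Case (a) includes $D=1$. For the Laplace kernel one can take $C_0=e^Lr^{-r}$.*

This leads to our main result.

**Theorem 6** *Let $\mathcal X=[0,L]$ and $D\ge2$. Let $k$ be the Gaussian kernel or a Matérn kernel with $\nu\ne D-1$. Then the gap exponent is the number $\gamma$ in the table.*

It follows that $\theta$ in Theorem 5 is optimal, since a smaller value would give a smaller $\gamma$.

For the Laplace kernel $\gamma=2-1/D$, so $D$ does act as a complexity parameter at a given gap. The dependence on the kernel is discontinuous. For $D=2$, the exponent is $2$ when $\nu<1/2$, $3/2$ when $\nu=1/2$, $2/(1+\nu)$ when $1/2<\nu<1$, and $1$ when $\nu>1$.

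The constant in (1) does not depend on $D$. For the two most common kernels, the improved bound keeps this property.

**Corollary 7** *Consider on $[0,L]$ the Gaussian kernel with $\gamma=1$, or the Laplace kernel with $\gamma=2-1/D$. There is $C_L$, depending only on $L$, such that for all $D\ge2$, $\xi\ge3$, all distributions with $g>0$ and all $n\ge C_L\xi g^{-\gamma}$, with probability at least $1-e^{-\xi}$,*

$$\|\Pi_{S_D}-\Pi_{\widehat S_D}\|\le C_L\sqrt{\xi/(ng^{\gamma})}.$$

**Comment about the Centered Case.** It is noted in [23] that (1) survives centering, up to constants. The minimax rate need not.

**Proposition 8** *Define $S_D$, $g$ and KPCA from the centered covariance operators. For every $D\ge2$, the gap exponent is 2 for the Laplace kernel on $[0,L]$. It is also 2 under the assumptions of Theorem 3.*

## 4 Conclusion and Discussion

The inverse gap in (1) is the cost of a distribution at which $\lambda_D$ and $\lambda_{D+1}$ cross. Such a distribution exists for every continuous strictly positive definite kernel as soon as the domain contains a triod. On an interval it may not exist. For the Laplace kernel, a nearly double eigenvalue is obtained by separating two atoms of mass of order $\epsilon$ by $D-1$ heavy atoms. Each heavy atom weakens the interaction by a factor of order $\epsilon$, which leaves a gap of order $\epsilon^D$. Theorem 5 shows that no distribution gives a gap of smaller order.

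We have not treated the boundary case $\nu=D-1$, where we expect a logarithmic factor. The centered exponents of the other kernels on an interval also remain open, as does the dependence of the lower-bound constants on $D$.

## A Appendix: proofs.

For a finite set $Z$, let $\Pi_Z$ be the projector on the span of $\varphi(Z)$, and put $k_Z(x,y)=\langle\Pi_Z^\perp\varphi(x),\Pi_Z^\perp\varphi(y)\rangle$. By the Schur complement formula, a principal block of an inverse Gram matrix is the inverse of $[k_Z(x_i,x_j)]$, where $Z$ consists of the remaining points.

If $P\propto\sum w_i\mu_i$ and $P'\propto\sum w_i'\mu_i$ for probability measures $\mu_i$, then data processing and $\log u\le u-1$ give

$$\mathrm{KL}(P,P')\le\frac1{\sum_i w_i}\sum_i\frac{(w_i-w_i')^2}{w_i'}.\tag{2}$$

### A.1 General kernels

**Proof of Lemma 1.** Divide the path into $N=\lceil\ell\sqrt{2n/\xi}\rceil$ equal steps. Along one of them the projector moves by at least $\eta/N$. The two corresponding $n$-samples have divergence at most $\xi/2$. By [20, Theorem 2.2], every test between them errs, under one of the two, with probability at least $e^{-\xi/2}/4>e^{-\xi}$. Hence $R_n\ge\eta/(2N)$. $\square$

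**Proof of Lemma 2.** The upper bound is (1), completed by the trivial bound $\sqrt{2D}$.

*A double eigenvalue.* We choose $W=\mathrm{diag}(w_i)$, taking $w_i$ large for $i\ge4$. The corresponding block of $W-Q$ is then positive definite. Its Schur complement is $\mathrm{diag}(w_1,w_2,w_3)-Q'$, where $Q'$ is positive semidefinite and close to the leading $3\times3$ block of $Q$.

Since $Q'_{12}Q'_{13}Q'_{23}<0$, there are nonzero reals $b_1,b_2,b_3$ with $b_ib_j=-Q'_{ij}$ for $i\neq j$. Set $w_i=Q'_{ii}+b_i^2$ for $i\le3$. The Schur complement becomes $bb^\top$. Thus $W-Q\succeq0$, and its kernel projects bijectively onto $b^\perp\subset\mathbb R^3$.

Let $\mu=\sum w_i\delta_{x_i}$. For $f$ in the span of the $\varphi(x_i)$, with values $u_i=f(x_i)$,

$$\langle Cf,f\rangle-\|f\|^2=u^\top(W-Q)u.\tag{3}$$

Hence $\lambda_{D-1}>\lambda_D=\lambda_{D+1}=1>\lambda_{D+2}$. Let $E$ be the double eigenspace and $\pi_i=\Pi_E\varphi(x_i)$. No $b_i$ vanishes, so $\pi_1,\pi_2,\pi_3$ are pairwise linearly independent. As $E$ is a plane, two of them, say $\pi_1$ and $\pi_2$, are not orthogonal.

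*The path.* Let $P_t\propto\mu+s(1-t)\delta_{x_1}+st\,\delta_{x_2}$. The operator $(1-t)\pi_1\otimes\pi_1+t\,\pi_2\otimes\pi_2$ on $E$ has distinct eigenvalues for every $t\in[0,1]$. By first-order perturbation theory, $P_t$ has gap $\gtrsim s$, uniformly in $t$, for small $s$. As $s\to0$, the $D$-eigenspaces of $P_0$ and $P_1$ tend to the distinct spaces $S_{D-1}\oplus\mathbb R\pi_1$ and $S_{D-1}\oplus\mathbb R\pi_2$. By (2), $\ell\lesssim s$. Apply Lemma 1 with $s$ a large multiple of $\delta$.

*Smooth densities.* Replace each $\delta_{x_i}$ by a narrow Gaussian law conditioned on $\mathcal X$. Its operator is as close as we wish to $\varphi(x_i)\otimes\varphi(x_i)$. The Schur complement of $C-I$ on $E$ is a smooth function of $C$ and vanishes at $\mu$. Its derivatives in $w_1,w_2,w_3$ there are the $\pi_i\otimes\pi_i$, which form a basis of the symmetric operators on $E$. By the implicit function theorem, a small change of weights restores the double eigenvalue. The conditions used for the path are open, so they persist. $\square$

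**Proof of Theorem 3.** Fix a set $Z$ of $D-2$ points of the triod, none of them the branch point. Put $c(x,y)=k_Z(x,y)/\sqrt{k_Z(x,x)k_Z(y,y)}$. On a small enough sub-triod $Y$ avoiding $Z$, we have $0<c(x,y)<1$ for $x\ne y$.

Let $\Omega$ be the space of ordered triples of distinct points of $Y$. It is connected: any triple can be slid into one leg, and then reordered using the other two legs. Write $c_{ij}=c(x_i,x_j)$ and

$$F_i=\{c_{jl}\le c_{ij}c_{il}\},\qquad\{i,j,l\}=\{1,2,3\}.$$

These closed subsets of $\Omega$ are disjoint. Indeed, on $F_1\cap F_2$ we would have $c_{23}\le c_{12}c_{13}\le c_{12}^2c_{23}$. Relabelling the points permutes the three sets, so they are all empty or all nonempty. By connectedness they do not cover $\Omega$.

At a triple outside their union, the cofactor formula shows that all off-diagonal entries of $[c_{ij}]^{-1}$ are negative. Adjoining $Z$ gives $Q_{12},Q_{13},Q_{23}<0$. $\square$

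**Proof of Proposition 4.** We use two Bernstein inequalities.

- Let $\zeta$ be Hilbert-valued, with $\|\zeta\|\le b$ and $\mathbb E\|\zeta\|^2\le\sigma^2$. The mean of $n$ copies is within $2bt/n+\sqrt{2\sigma^2t/n}$ of $\mathbb E\zeta$ with probability at least $1-2e^{-t}$ [15, Lemma 2].
- Let $Y_i\preceq bI$ be independent, centered and self-adjoint, with $\sum\mathbb EY_i^2\preceq V$. Put $\sigma^2=\|V\|_{\rm op}$. For $t\ge\sigma+b/3$, the probability that $\lambda_{\max}(\sum Y_i)>t$ is at most $4\sigma^{-2}\,\mathrm{tr}V\exp\big(-\frac{t^2/2}{\sigma^2+bt/3}\big)$. This is [19, Theorem 7.7.1], extended to Hilbert-Schmidt operators by finite-dimensional compression as in [13].

Let $U$ equal $(\lambda_D-C)^{-1/2}$ on $S_D^\perp$ and $0$ on $S_D$. Then $\|U\varphi(X)\|^2\le M/g$. Apply the second inequality to $U(C_n-C)U$, with $t=1/2$, $b=M/(ng)$ and $V=b\,(UCU+\phi_{D+1}\otimes\phi_{D+1})$. Here $\sigma^2=bA$ and $\mathrm{tr}V=bB$. We obtain $U(C_n-C)U\preceq I/2$, except with probability at most

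$$4(B/A)\,e^{-ng/(10MA)}\le e^{-\xi}/2.$$

On this event the compression of $C_n$ to $S_D^\perp$ is at most $(\lambda_D+\lambda_{D+1})/2$. By the min-max principle, so is $\lambda_{D+1}(C_n)$. Hence for $i\le D$,

$$\|(C_n-C)\phi_i\|=\|(C_n-\lambda_i)\phi_i\|\ge\tfrac12(\lambda_i-\lambda_{D+1})\,\|\Pi_{\widehat S_D}^\perp\phi_i\|.$$

With $U'=\sum_{i\le D}(\lambda_i-\lambda_{D+1})^{-1}\phi_i\otimes\phi_i$, this gives

$$\|\Pi_{S_D}-\Pi_{\widehat S_D}\|^2=2\sum_{i\le D}\|\Pi_{\widehat S_D}^\perp\phi_i\|^2\le8\|(C_n-C)U'\|^2 .$$

The variable $\varphi(X)\otimes U'\varphi(X)$ has norm at most $M/g\le v$. Its second moment is at most $M\sum_{i\le D}\lambda_i/(\lambda_i-\lambda_{D+1})^2\le v$, since $\lambda_i-\lambda_{D+1}\ge\lambda_i/A$. Put $y=\sqrt{v\xi/n}\le1/5$. The first inequality with $t=3\xi/2$ gives $\|(C_n-C)U'\|\le3y^2+\sqrt3y$, except with probability at most $e^{-\xi}/2$. Finally, $\sqrt8(3y^2+\sqrt3y)\le7y$. $\square$

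### A.2 Minors of the kernels

We now regard $k$ as a kernel on $\mathbb R$ and identify finite sets with increasing tuples. For $N$-tuples $x,y$, put

$$K(x,y)=\det[k(x_i,y_j)],\quad G(x)=K(x,x),\quad\Delta_l(x)=\prod_{i=1}^{N-l}(x_{i+l}-x_i),\quad\Delta=\prod_{l\ge1}\Delta_l .$$

Empty products equal 1. Let $h_x$ be the diameter of $x$ and $d$ that of $x\cup y$. Constants in this subsection may depend on $N$.

A Matérn kernel is a multiple of $\int\chi(x-u)\chi(y-u)\,du$, where $\chi(t)=t_+^{m-1}e^{-t}$. The Cauchy-Binet formula therefore gives

$$K(x,y)\propto\int_{u_1<\dots<u_N}\det[\chi(x_i-u_j)]\,\det[\chi(y_i-u_j)]\,du.\tag{4}$$

We use Karlin's theorem [10]: for increasing $N$-tuples, $\det[(x_i-u_j)_+^s]\ge0$ if $s$ is a nonnegative integer or if $s\ge N-2$.

**Lemma 9** *Let $k$ be Gaussian and $\sigma=0$, or let $k$ be Matérn with $N-1<m$, $N-1\ne\nu$ and $\sigma=(N-1-\nu)_+$. For $N$-tuples in $[0,L]$,*

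$$G(x)\lesssim\Delta(x)^2h_x^{-2\sigma},\qquad K(x,y)\gtrsim\Delta(x)\Delta(y)\,d^{-2\sigma}.$$

**Proof.** For $N=1$ this says $k\asymp1$. For the Gaussian kernel, use the formula of [8]:

$$\det[e^{x_iy_j}]=\frac{\Delta(x)\Delta(y)}{\prod_{j<N}j!}\int_{U(N)}e^{\mathrm{tr}(\mathrm{diag}(x)U\mathrm{diag}(y)U^*)}dU,$$

whose integrand is bounded above and below.

For a Matérn kernel, identify $\varphi(x)$ with $e^{i\omega x}\in L^2(\varrho)$. Then $G/\Delta^2$ is the Gram determinant of the divided differences of $\varphi$ of orders $0,\dots,N-1$. The one of order $j$ is at most $|\omega|^j$ in modulus, so its norm is bounded if $j<\nu$. The last one is at most $\min(|\omega|^{N-1},2|\omega|^{N-2}/h_x)$, so its squared norm is $\lesssim h_x^{-2\sigma}$. Hadamard's inequality gives the first bound.

For the second, put $s=m-1>N-2$. The integrand in (4) is nonnegative. Translate so that $\min(x\cup y)=0$, and let $d'\in[d,L]$. For a large $R$, restrict (4) to

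$$-u_N\in[d',2d'],\qquad -u_j/R\in[2(N-j),\,2(N-j)+1]\quad(j<N).$$

In $[(x_i-u_j)^s]$, replace the rows by divided differences of orders $i=0,\dots,N-1$, which extracts the factor $\Delta(x)$. Then divide row $i$ by $\binom siR^{s-i}>0$. The entries become $((t_{ij}-u_j)/R)^{s-i}$ for some $t_{ij}\in[0,d']$.

As $R\to\infty$, the first $N-1$ columns are uniformly close to $(-u_j/R)^{s-i}$. Their top minor is therefore bounded away from zero, by Vandermonde's formula. In the last column, the bottom entry exceeds the others by a factor $\gtrsim R/L$. For a fixed large $R$, the original determinant is thus $\gtrsim\Delta(x)(d')^{s-N+1}$.

The same holds for $y$. The region has volume $\gtrsim d'$, and the exponential factors are bounded below on it. Hence $K(x,y)\gtrsim\Delta(x)\Delta(y)(d')^{2\nu-2(N-1)}$. Take $d'=d$ if $\sigma>0$, and $d'=L$ otherwise. $\square$

For $x\subset[a,b]$, define the shifted minor $H(x)=K\big((a,x),(x,b)\big)$.

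**Lemma 10** *Let $m$ be an integer. For $N$-tuples $x$ in a fixed compact subinterval of $(a,b)$,*

$$G(x)\asymp\Delta_m(x)\prod_{0<l<m}\Delta_l(x)^2,\qquad H(x)\asymp\Delta_{m-1}(x)\prod_{0<l<m}\Delta_l(x)^2 .$$

**Proof.** If $m=1$, then $H(\emptyset)=k(a,b)$. For nonempty $x$ the first two rows are proportional, so $H(x)=0=\Delta_0(x)$. We may thus assume $m\ge2$ when treating $H$.

The function $\chi$ is a multiple of the $m$-fold convolution of $e^{-t}1_{t>0}$. Almost everywhere, $\det[1_{u_j<x_i}]$ is the indicator of the interlacing $u_1<x_1<u_2<\dots<x_N$, which we write $u\prec x$. By repeated use of Cauchy-Binet, $K(x,y)$ is a multiple of the integral of $\exp(2\sum u^m_i-\sum x_i-\sum y_i)$ over the arrays

$$x\succ u^1\succ\dots\succ u^{m-1}\succ u^m\prec v^{m-1}\prec\dots\prec v^1\prec y .$$

We estimate this integral as one does the volume of an order polytope [17]. Put $t_i=x_i$ for $1\le i\le N$, $t_{N+1}=b$, and $t_i=a+i$ for $i\le0$. Give each variable a window:

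- For $G$, where $1\le i\le N$, the variables $u^l_i$ and $v^l_i$ have window $(t_{i-l},t_i)$.
- For $H$, index the variables by $0\le i\le N$. For $l<m$, the variable $u_i^l$ has window $(t_{i-l},t_i)$ and $v_i^l$ has window $(t_{i+1-l},t_{i+1})$. The variable $u^m_i$ has window $(t_{i+1-m},t_i)$.

A window with an endpoint outside $x$ has length $\asymp1$. The claim is therefore that the integral is comparable to the product of the window lengths.

Interlacing forces each variable below the right end of its window, and above the left end when that end belongs to $x$. The remaining variables integrate to $O(1)$, because the integrand decays exponentially in the smallest variable of the array. This proves the upper bound.

For the lower bound, confine each variable to the leftmost longest interval $(t_j,t_{j+1})$ in its window. Whenever interlacing requires one variable to precede another, both endpoints of their windows are weakly in that order. The chosen intervals are then weakly in that order too; otherwise both would lie in both windows, and the same one would have been chosen. Only constraints between variables in the same interval remain. They are acyclic, since each increases $2i-l$. So they hold on a fraction at least $1/J!$ of the resulting box, where $J$ is the number of variables. The integrand is bounded below on this box. $\square$

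We restate Lemma 10 by scales. A *$t$-cluster* of $x$ is a maximal run of points whose consecutive spacings are at most $t$. Put

$$\alpha(j)=(j-m)_++2\sum_{0<l<m}(j-l)_+,\qquad\beta(j)=\alpha(j)+1_{j\ge m}.$$

The distance between two points of $x$ is comparable to the first scale at which they share a cluster. Hence, for $y\subset x$,

$$G(y)\asymp\exp\Big(-\int_0^1\sum_J\alpha(|J\cap y|)\frac{dt}t\Big),\qquad H(y)\asymp\exp\Big(-\int_0^1\sum_J\beta(|J\cap y|)\frac{dt}t\Big),\tag{5}$$

where $J$ runs over the $t$-clusters of $x$. Note also that

$$\beta(j+1)-\beta(j)\le2\nu,\quad\text{with equality for }j\ge m-1.\tag{6}$$

### A.3 Separation of the eigenvalues

It suffices to prove Theorem 5 for finitely supported $P$. The general case follows by approximating $C$ by empirical operators and passing to the limit in the partial sums of $B$. For a subset $x$ of the support, let $w_x$ be the product of its masses. Put $\Lambda_N=\lambda_1\cdots\lambda_N$.

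**Proof of Theorem 5, cases (a) and (b).** Integrals are over subsets of the support, with weights $w_x$. The operator $T_N$ with kernel $K(x,y)$ on $N$-subsets is a compound matrix. Its eigenvalues are the products of $N$ eigenvalues of $C$ with distinct indices, and the largest is $\Lambda_N$. Testing it on $\Delta$ and using Lemma 9 gives

$$\int_{|x|=N}\Delta(x)^2\lesssim\Lambda_N\qquad(N\le D).\tag{7}$$

Write $T=T_D$ and $\Lambda=\Lambda_D$.

*Step 1.* We claim that for each $s\ge1$ there is a set $\mathcal B_s$ of pairs such that

$$\iint_{\mathcal B_s}G(x)G(y)\le\frac{s\Lambda^2}{100},\qquad K(x,y)\gtrsim(s\lambda_D)^\theta\sqrt{G(x)G(y)}\ \text{ outside }\mathcal B_s .\tag{8}$$

In case (a), Lemma 9 allows $\mathcal B_s=\emptyset$. In case (b), put $\zeta=(h_xh_y/d^2)^{2\nu}$. Lemma 9 gives $K(x,y)\gtrsim\zeta^\theta\sqrt{G(x)G(y)}$.

Suppose $h_x\le h_y$, and remove one point from $x$ to get $x'$. Then $G(x)\lesssim h_x^{2\nu}\Delta(x')^2$. If $h_y>d/3$, let $y'=y$. Otherwise, form $y'$ by replacing one point of $y$ with the point removed from $x$, which lies at distance at least $d/3$ from $y$. Either way, $G(y)\lesssim h_y^{2\nu}d^{-2r}\Delta(y')^2$. Since $2\nu>2r-1\ge r$,

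$$G(x)G(y)\lesssim\zeta\,\Delta(x')^2\Delta(y')^2 .$$

The tuples $x'$ and $y'$ use disjoint sets of the $2D$ integration variables, and there are boundedly many choices of these sets. By (7), the integral of $\Delta(x')^2\Delta(y')^2$ is $\lesssim\Lambda_{D-1}\Lambda=\Lambda^2/\lambda_D$. Hence $\mathcal B_s=\{\zeta\le cs\lambda_D\}$ satisfies (8) for a small constant $c$.

*Step 2: eigenvalues above $\lambda_D/2$.* Suppose $N\ge2$ and $\lambda_{D+N-1}\ge\lambda_D/2$. Let $u=(u_1,\dots,u_N)$ be orthonormal eigenfunctions of $T$ with eigenvalues $\Lambda\lambda_{D+i-1}/\lambda_D$. The spectral decomposition gives $G\ge\Lambda|u|^2/2$. Put $F(x,y)=|u(x)||u(y)|$. Since $\langle|u|,T|u|\rangle\le N\Lambda$ and $K\ge0$, (8) with $s=N^2$ gives

$$\begin{aligned}N\Lambda\Big(1-\frac{\lambda_{D+N-1}}{\lambda_D}\Big)&\ge\iint K\,\big(F-u(x)\cdot u(y)\big)\\&\gtrsim(N^2\lambda_D)^\theta\Lambda\iint_{\mathcal B_s^c}F\,\big(F-u(x)\cdot u(y)\big).\end{aligned}$$

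We have $\iint F^2=N^2$ and $\iint(u(x)\cdot u(y))^2=N$. By Cauchy-Schwarz, the last integrand has total integral at least $N^2-N^{3/2}\ge N^2/4$. The set $\mathcal B_s$ contributes at most $2\iint_{\mathcal B_s}F^2\le8N^2/100$. Therefore

$$1-\lambda_{D+N-1}/\lambda_D\gtrsim N^{1+2\theta}\lambda_D^\theta .$$

If $\theta>0$, summing the reciprocals shows that these eigenvalues contribute $\lesssim\lambda_D^{-\theta}$ to $B$. If $\theta=0$, the inequality also bounds $N$, and the same conclusion holds.

*Step 3: the other eigenvalues.* They contribute at most $2\sum_{j>D}\lambda_j/\lambda_D\le2\,\mathrm{tr}T/\Lambda$. As $\int G=\mathrm{tr}T\ge\Lambda$, (8) with $s=1$ gives

$$\Lambda\,\mathrm{tr}T\ge\langle\sqrt G,T\sqrt G\rangle\gtrsim\lambda_D^\theta(\mathrm{tr}T)^2 .$$

So this contribution is also $\lesssim\lambda_D^{-\theta}$. $\square$

**Proof of Theorem 5, case (c).** Here $K(x,y)$ can vanish, and we use Fredholm's formula instead. For a finitely supported measure on $[a,b]$,

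$$\det(I-zC)\,\big\langle\varphi(a),(I-zC)^{-1}\varphi(b)\big\rangle=\sum_yz^{|y|}w_yH(y),\tag{9}$$

where $y$ runs over all subsets of the support. To check this, let $\mathbf K$ be the Gram matrix of the support and $W$ the diagonal matrix of masses. The left-hand side equals

$$\det(-zW)\,\det\begin{pmatrix}k(a,b)&k(a,\cdot)\\k(\cdot,b)&\mathbf K-(zW)^{-1}\end{pmatrix}.$$

Expand in the diagonal entries $-(zw_i)^{-1}$, and move the column of $b$ to the last position. This cancels the sign $(-1)^{|y|}$.

Both sides of (9) are polynomials in $z$. At $z=1/\lambda_D$ the left-hand side equals $\phi_D(a)\phi_D(b)\prod_{j\ne D}(1-\lambda_j/\lambda_D)$. Using $|\phi_D|\le1$, and $|1-\lambda_j/\lambda_D|\le\lambda_j/\lambda_D$ for $j<D$, we obtain

$$\frac1B\ge\prod_{j>D}\Big(1-\frac{\lambda_j}{\lambda_D}\Big)\ge\frac1{\Lambda_r}\sum_y\lambda_D^{r-|y|}w_yH(y).\tag{10}$$

All terms on the right are nonnegative, by (4). For the Laplace kernel, take $a=0$, $b=L$ and keep only $y=\emptyset$. Since $\Lambda_r\le r^{-r}$, this gives $C_0=e^Lr^{-r}$.

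In general take $a=-1$ and $b=L+1$. We claim that every $r$-set $x\subset[0,L]$ has a subset $y$ with

$$\lambda_D^{r-|y|}H(y)\gtrsim\lambda_D^\theta\,G(x).\tag{11}$$

Put $h=\lambda_D^{1/(2\nu)}\le1$, and form $y$ by keeping $\min(|J|,m-1)$ points of each $h$-cluster $J$. For a $t$-cluster, let $j$ be its size and $j'$ the number of points kept.

If $t<h$, then $j'\le m-1$, so $\beta(j')=\alpha(j')\le\alpha(j)$. If $t\ge h$, then $j'=j$ or $j'\ge m-1$, so (6) gives

$$\beta(j')=\alpha(j)+1_{j\ge m}-2\nu(j-j').$$

At each scale, at most $q$ clusters have $j\ge m$. By (5), $H(y)\gtrsim h^{q-2\nu(r-|y|)}G(x)$, which is (11).

Multiply (11) by $w_x$ and sum over $x$. For each $y$ we have $\sum_{x\supset y}w_x\le w_y$. Also $\sum_xw_xG(x)=\mathrm{tr}\,T_r\ge\Lambda_r$. So the right-hand side of (10) is $\gtrsim\lambda_D^\theta$. $\square$

### A.4 The main result

**Proof of Theorem 6, upper bounds.** Case (d) is (1). In cases (a)–(c), put $p=1/(1+\theta)$. Since $\log u\le u^p/p$, Theorem 5 gives

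$$v\le(D+1+\theta)\,\frac{A^{1-p}B^p}{g}\le(D+1+\theta)\,C_0^p\,g^{-\gamma}.\tag{12}$$

Apply Proposition 4 if $n\ge25v\xi$, and the trivial bound otherwise. $\square$

**Proof of Theorem 6, lower bounds in cases (a)–(c).** We use the following fact, checked by substitution.

(R) Let $\lambda>0$ not be an eigenvalue of the operator $C$ of a measure $\mu$, and put $f=(I-C/\lambda)^{-1}\varphi(x)$. If $f(x)>0$, then $f$ is an eigenvector with eigenvalue $\lambda$ for $\mu+(\lambda/f(x))\delta_x$.

*Step 1: a measure with $D$ atoms.* Let $a=0$ and $b=L$. For small $h$, we construct a measure $\mu$ of mass $\asymp1$ on $Z\cup\{a\}$, where $|Z|=r$. Its $D$-th eigenpair $(\epsilon,\phi)$ will satisfy, as $h\to0$,

$$\epsilon\asymp h^{e_0},\qquad\epsilon/\lambda_{D-1}\to0,\qquad\|\Pi_{Z\cup\{a\}}^\perp\varphi(b)\|\gtrsim1,\qquad|\phi(b)|\lesssim\epsilon^\theta,\tag{13}$$

for some $e_0>0$. The points of $Z$ have mass 1. Let $C_Z$ be their operator and $\kappa$ its smallest nonzero eigenvalue. Then $\lambda_{D-1}\ge\kappa$. The trace of the inverse Gram matrix gives

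$$\kappa^{-1}\asymp\sum_{z\in Z}G(Z\setminus z)/G(Z).\tag{14}$$

*Cases (a) and (c).* In case (a), fix any $Z\subset[L/3,2L/3]$ and put $\epsilon=h$. In case (c), put $\epsilon=h^{2\nu}$. Let $Z$ consist of $q$ groups of $m$ points with spacing $h$, and of $r-qm$ single points, at fixed distinct locations inside that interval. By (5) and (14), $\kappa\asymp h^{2m-2}$.

In both cases $\epsilon/\kappa\to0$. Moreover $G(Z)\asymp G(a,Z)\asymp G(a,Z,b)$, which gives the third condition of (13) and $\|\Pi_Z^\perp\varphi(a)\|\asymp1$. Now

$$f=(I-C_Z/\epsilon)^{-1}\varphi(a)=\Pi_Z^\perp\varphi(a)+o(1).$$

Give $a$ the mass prescribed by (R), so that $\phi=f/\|f\|$. This settles case (a), because $|\phi(b)|\le1$.

In case (c), $|\det(I-C_Z/\epsilon)|\asymp\epsilon^{-r}G(Z)$, so (9) gives

$$|f(b)|\lesssim\sum_{y\subset Z}\epsilon^{r-|y|}H(y)/G(Z).$$

By (5) and (6), a group from which $y$ keeps $j$ points contributes a factor

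$$\lesssim h^{2\nu(m-j)+\beta(j)-\alpha(m)}\le h^{\beta(m)-\alpha(m)}=h .$$

Single points contribute $O(1)$. Hence $|\phi(b)|\lesssim h^q=\epsilon^\theta$.

*Case (b).* Take $Z=\{h,2h,\dots,rh\}$ and give $a$ mass 1. Lemma 9 and (14), applied to $Z$ and to $Z\cup\{a\}$, give $\kappa\asymp h^{2r-2}$ and $\epsilon\asymp h^{2\nu}$. Let $\psi$ be the divided difference of order $r$ of $\varphi$ on $Z\cup\{a\}$. By Lemma 9,

$$\|\Pi_Z^\perp\psi\|^2=\frac{G(a,Z)/\Delta(a,Z)^2}{G(Z)/\Delta(Z)^2}\asymp h^{2\nu-2r}.$$

The divided differences on $Z$ converge to the independent vectors $\varphi^{(j)}(0)/j!$, $j<r$, whose span does not contain $\varphi(b)$. The inner products of $\psi$ with these differences, and with $\varphi(b)$, are bounded because $\int|\omega|^{2r-1}d\varrho<\infty$. So the unit vector $f$ along $\Pi_Z^\perp\psi$ satisfies $|f(b)|\lesssim h^{r-\nu}$. The third condition of (13) follows, since its square is $\|\Pi_Z^\perp\varphi(b)\|^2-f(b)^2$.

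Finally, $\kappa\|\Pi_Z\phi\|^2\le\langle C_Z\phi,\phi\rangle\le\epsilon$. As $r-\nu<1/2$,

$$|\phi(b)|\le|f(b)|+\|\Pi_Z\phi\|\lesssim h^{r-\nu}+h^{1-(r-\nu)}\lesssim\epsilon^\theta .$$

*Step 2: varying the mass of one more atom.* Put $\rho=|\phi(b)|\le1$ and $f_0=\Pi^\perp_{Z\cup\{a\}}\varphi(b)$. First, $\rho\neq0$. Otherwise (R), applied on $\phi^\perp$ with $\lambda=\epsilon$ and $x=b$, would give a measure with $\lambda_D=\lambda_{D+1}=\epsilon$, contradicting Theorem 5.

Fix a constant $t_0>0$ with $4t_0\le\|f_0\|^2$. For $t\in[t_0,2t_0]$, apply (R) to $\mu$ with $x=b$ and $\lambda(t)=\epsilon t/(t+\rho)$. The eigenvector is

$$f_t=f_0-t\,\mathrm{sign}(\phi(b))\,\phi-\sum_{i<D}\frac{\lambda(t)\,\phi_i(b)}{\lambda_i-\lambda(t)}\,\phi_i .$$

The last sum is $o(1)$, so $f_t(b)=\|f_0\|^2-t\rho-o(1)\asymp1$. The logarithmic derivatives of $\lambda(t)$ and $f_t(b)$ are $O(\rho)$. The added mass $w(t)=\lambda(t)/f_t(b)$ therefore satisfies $w\asymp\epsilon$ and $|w'|\lesssim\epsilon\rho$. By (2), the normalized path has

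$$\ell^2\lesssim\epsilon\rho^2\lesssim\epsilon^{1+2\theta}.$$

The measure $\mu+w(t)\delta_b$ has $D+1$ atoms, and its first $D$ eigenvalues are at least $\epsilon>\lambda(t)$. So its $D$-eigenspace is the orthogonal complement of $f_t$ in a space that does not depend on $t$. The angle between the lines spanned by $f_{t_0}$ and $f_{2t_0}$ is $\gtrsim1$. By Theorem 5, the gap is $\gtrsim\epsilon^{1+\theta}$ along the whole path.

Choose $h$ so that this last bound is at least $\delta$ and of order $\delta$. Then $\ell^2\lesssim\delta^\gamma$, and Lemma 1 concludes. $\square$

**Proof of Theorem 6, lower bound in case (d).** Suppose the hypothesis of Lemma 2 fails for every choice and labelling of $D+1$ points. We derive a sign rule and then violate it.

*Step 1: the sign rule.* Each $Q_{ij}$ is analytic on the set of increasing tuples in $\mathbb R^{D+1}$. It is not identically zero. To see this, take $x_i=it$ with $t\to\infty$, and expand $Q$ in a Neumann series as a sum over walks. Since $k(0,t)\sim ct^{\nu-1/2}e^{-t}$, a single walk from $i$ to $j$ dominates. It is the monotone walk with unit steps if $\nu>1/2$, and the direct jump if $\nu<1/2$.

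Thus, on a dense set of tuples in $\mathcal X$, all products $Q_{ij}Q_{il}Q_{jl}$ with distinct indices are positive. For these tuples, the signs $s_j=\mathrm{sign}\,Q_{1j}$ satisfy $s_is_jQ_{ij}>0$. The closed sets

$$\{x:\ s_is_jQ_{ij}\ge0\text{ for all }i,j\},\qquad s\in\{\pm1\}^{D+1},\ s_1=1,$$

therefore cover the connected set of increasing tuples in $\mathcal X$. They are disjoint: two different patterns would make $Q$, and hence the Gram matrix, block diagonal, whereas $k>0$. So one pattern holds everywhere.

The sign of $Q_{ij}$ is opposite to that of $k_Z(x_i,x_j)$, where $Z$ is the set of the other points. Letting $x_{i+1}\to x_i$ shows that $s_is_{i+1}=-1$. Consequently, for $|Z|=r$ and $a<b$ outside $Z$,

$$(-1)^{|Z\cap(a,b)|}\,k_Z(a,b)\ge0.\tag{15}$$

*Step 2: a local computation.* Translate $\mathcal X$ so that $0$ is an interior point. Let $p=\lceil\nu\rceil$ and $\eta=2(\nu-p+1)\in(0,2]$. Since $m$ is not an integer, $\eta\ne1$. Put $p'=\lceil m\rceil\le r$. Then $p'=p$ if $\eta<1$, and $p'=p+1$ if $\eta>1$.

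Fix a set $Z_0$ of $r-p'$ nonzero points. Let $F$ be the span of $\varphi(Z_0)$ and of the $\varphi^{(j)}(0)$, $j<p$. These vectors are linearly independent. Put $\psi=\varphi^{(p-1)}$ and

$$\Gamma(t)=\|\psi(t)-\psi(0)\|^2=\int4\sin^2(\omega t/2)\,\omega^{2p-2}\varrho(d\omega).$$

The density of $\omega^{2p-2}\varrho$ is asymptotic to a multiple of $|\omega|^{-1-\eta}$. So, as $t\downarrow0$, $\Gamma(t)\sim ct^\eta$ if $\eta<2$, and $\Gamma(t)\sim ct^2\log(1/t)$ if $\eta=2$. For the same reason,

$$\|\Pi_F(\psi(\pm t)-\psi(0))\|^2=O(t^{2\min(\eta,1)})=o(\Gamma(t)).$$

By Taylor's formula, $\varphi(x)$ equals $\frac{x^{p-1}}{(p-1)!}\mathbb E[\psi(xU)-\psi(0)]$ modulo $F$, for a fixed random variable $U\in(0,1]$. With $U'$ an independent copy, polarization gives, as $t\downarrow0$,

$$\langle\Pi_F^\perp\varphi(-t),\Pi_F^\perp\varphi(t)\rangle=\frac{(-1)^{p-1}t^{2p-2}\,\Gamma(t)}{2\,(p-1)!^2}\Big(\mathbb E\big[U^\eta+U'^\eta-(U+U')^\eta\big]+o(1)\Big).$$

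The expectation has the sign of $1-\eta$. Fix a small $t$ such that $Z_0$ avoids $[-t,t]$ and this inner product has the strict sign $(-1)^{p'-1}$.

*Step 3: the contradiction.* Let $Z=Z_0\cup\{0,h,\dots,(p'-1)h\}$ and $h\to0$. The divided differences of orders $j<p$ on the cluster converge to $\varphi^{(j)}(0)/j!$. If $p'=p+1$, there is one more, of order $p$. Its norm tends to infinity by Fatou's lemma, while its inner product with any band-limited function stays bounded. After normalization it therefore tends weakly to zero.

In both cases $\Pi_Z\to\Pi_F$ strongly. So for small $h$, $k_Z(-t,t)$ has sign $(-1)^{p'-1}$. Exactly $p'$ points of $Z$ lie in $(-t,t)$, which contradicts (15). $\square$

### A.5 Uniformity in $D$ and centering

**Proof of Corollary 7.** For the Laplace kernel, $\theta=D-1$ and $D\le2(D-1)^{1-1/D}$. Hence (12) gives $v\le4e^{L/2}g^{-\gamma}$.

For the Gaussian kernel, it suffices to find $c_L<1$ such that $\lambda_{j+1}\le c_L\lambda_j$ for all $j$ and all $P$. Then $vg$ is bounded by a function of $L$. Theorem 5 handles any finite set of indices. For large $j$ we use a multiplication argument related to [2]. We may assume that $P$ is finitely supported in $[-L/2,L/2]$.

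Elements of $\mathcal H$ have the form $f(x)=e^{-x^2/2}\sum c_ix^i/\sqrt{i!}$, with $\|f\|^2=\sum c_i^2$ and $\|xf\|^2=\sum(i+1)c_i^2$. The unit vectors with $\|xf\|\le L$ form a compact set of nonzero entire functions. By Hurwitz's theorem, each has fewer than some $j_0(L)$ zeros in the interval.

Let $j\ge j_0$ and $\lambda_{j+2}>0$. The weighted Gram matrix is strictly totally positive. By [6], a nonzero vector orthogonal to its first $j$ eigenvectors has at least $j$ sign changes. So every $f\perp S_j$ has at least $j$ zeros in the interval, and thus $\|xf\|\ge L\|f\|$.

The functions in $\mathcal H$ of the form $xf$ with $f\perp S_j$ make up a subspace of codimension at most $j+1$. On it,

$$\int(xf)^2dP\le\frac{L^2}4\lambda_{j+1}\|f\|^2\le\frac{\lambda_{j+1}}4\|xf\|^2 .$$

Hence $\lambda_{j+2}\le\lambda_{j+1}/4$. For both kernels, Proposition 4 concludes. $\square$

**Proof of Proposition 8.** The upper bound is the centered version of (1) in [23]. For the lower bound, take $D+2$ points and put

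$$\overline Q=Q-\frac{Q\mathbf 1\mathbf 1^\top Q}{\mathbf 1^\top Q\mathbf 1}\succeq0 .$$

Suppose $\overline Q_{12}\overline Q_{13}\overline Q_{23}<0$. The construction in Lemma 2 gives weights such that $W-\overline Q\succeq0$ has a two-dimensional kernel. Since $\overline Q\mathbf 1=0$, this kernel lies in the hyperplane $\sum w_iu_i=0$.

The map $u\mapsto f=\sum_i(\overline Qu)_i\varphi(x_i)$ is a bijection from this hyperplane onto the $(D+1)$-dimensional span of the differences $\varphi(x_i)-\varphi(x_j)$. The centered values of $f$ are the $u_i$, and $\|f\|^2=u^\top\overline Qu$. So (3) holds for the centered operator, with $\overline Q$ in place of $Q$.

Let $\bar\varphi$ be the weighted mean of the features. The derivative of the centered operator in $w_i$ is $(\varphi(x_i)-\bar\varphi)^{\otimes2}$. The path argument of Lemma 2 thus applies with $\pi_i=\Pi_E(\varphi(x_i)-\bar\varphi)$.

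It remains to check the sign condition. For the Laplace kernel, let $h_i$ be the spacings of the points, with $h_0=h_{D+2}=\infty$. Then $Q$ is tridiagonal and

$$Q_{i,i+1}=-\frac1{2\sinh h_i},\qquad(Q\mathbf 1)_i=\frac{\tanh(h_{i-1}/2)+\tanh(h_i/2)}2>0 .$$

All off-diagonal entries of $\overline Q$ are therefore negative.

On a triod, fix $x_{D+2}$ away from the branch point. The leading $(D+1)\times(D+1)$ block of $\overline Q$ is the inverse Gram matrix for the feature map $\varphi-\varphi(x_{D+2})$. Apply Theorem 3 to this map on a sub-triod avoiding $x_{D+2}$. $\square$
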